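# Observational Learning from Weak Signals in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents choose in turn between two alternatives. Each has a private signal that is correct with probability $(1+\varepsilon)/2$, and sees how many of her earlier neighbors in $G_{n,p}$ chose each alternative. For fixed $\varepsilon$, Lorenz, Marciniszyn, and Steger proved that a majority rule makes almost all agents correct if $1/n\ll p\ll1$. We determine how far this extends when $\varepsilon\to0$. With $L=\ln(1/\varepsilon)$, their rule succeeds if and only if $L^2/n\ll p\ll\varepsilon^2$. For $p\ll\varepsilon^2$, its accuracy jumps from $1/2$ to $1$ at position $(\pi/8)L^2/p$.

Our main result is a lower bound for all rules that use only the two counts, the signal, the agent's position, and private coins. No agent before position $(\kappa-o(1))L^2/p$ does noticeably better than guessing, where $\kappa$ is given by a variational problem. The bound is attained if $p\ll\varepsilon^2L^2$, and $\pi/10<\kappa<\pi/8$. For $p\ll\varepsilon^2$, majority is asymptotically fastest among the rules that treat the alternatives alike. Yet it is beaten by a rule that does not, although the model is symmetric.

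## 1 Introduction

Agents who imitate their predecessors can end up in a false informational cascade, as Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2] showed. Lorenz, Marciniszyn, and Steger [3] found that limited observation is a remedy. If each predecessor is seen with probability $p$, where $1/n\ll p\ll1$, then following a clear majority leads almost everybody to the correct choice. Early agents act independently and create a bias towards the truth, and later agents amplify it.

In [3] the quality of the signals is fixed. Little amplification is then needed, and any diverging average degree suffices. The situation is different if each signal has only a small bias $\varepsilon$, so that the population must amplify it by a factor of $1/\varepsilon$. We ask how many acquaintances this takes, and whether a better decision rule could manage with fewer.

Repeated majority votes amplify a bias exponentially fast, which suggests a degree of order $\ln(1/\varepsilon)$. However, the rule of [3] uses observations in aggregated form. An agent cannot separate recent, well-informed decisions from old ones. We show that this squares the necessary degree for every decision rule, and we identify the optimal constant.

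### 1.1 Model of Learning from Counts

The superior alternative $\theta$ is uniform on $\{+1,-1\}$. Agents $v_1,\dots,v_n$ decide in this order, and $\mathrm{ch}(v_i)\in\{+1,-1\}$ is the choice of $v_i$. Given $\theta$, their signals are independent and equal $\theta$ with probability $(1+\varepsilon)/2$. The *acquaintances* of an agent are her earlier neighbors in an independent random graph $G_{n,p}$.

**Definition 1 (Counting rule).** *A counting rule is a sequence of functions $\varphi_0,\varphi_1,\dots$ with values in $[0,1]$, which may depend on $n$, $p$, and $\varepsilon$. If $v_{i+1}$ has signal $s$, and $A$ of her acquaintances chose $+1$ and $B$ chose $-1$, then she chooses $+1$ with probability $\varphi_i(A,B,s)$, using a private coin. The rule is neutral if $\varphi_i(B,A,-s)=1-\varphi_i(A,B,s)$ always holds.*

**Definition 2 (Majority rule [3]).** *An agent chooses the sign of $A-B$ if $|A-B|\ge2$, and follows her signal otherwise.*

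The *advantage* of $v_i$ is $\beta_i=2\,\mathbb P[\mathrm{ch}(v_i)=\theta]-1$. We write $\mathrm{err}$ for the expected fraction of wrong agents, and say that a rule *learns* if $\mathrm{err}\to0$. Equivalently, $(1-o(1))n$ agents are correct with probability $1-o(1)$.

Throughout, $n\to\infty$, $p=p(n)\in(0,1]$, $\varepsilon=\varepsilon(n)\to0$, and $L=\ln(1/\varepsilon)$. We write $a\ll b$ for $a/b\to0$. In proofs we let the process continue beyond $v_n$.

### 1.2 Main Results

Let $\Phi$ be the standard normal distribution function, and let $\xi$ denote a standard normal variable. Put

$$I(f)=\Phi'(\Phi^{-1}(f)),\qquad \sigma(x,y)=\sqrt{1/x+1/y},$$

with $I(0)=I(1)=0$. A *path* is an absolutely continuous function $x(t)$ with $x(0)=0$, $0\le x'\le1$, and $0<x(t)<t$ for $t>0$. Define

$$\gamma=\sup_{\text{paths }x}\int_0^1 I(x'(t))\,\sigma\big(x(t),t-x(t)\big)\,dt,\qquad \kappa=\gamma^{-2}.\tag{1}$$

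By scaling, the supremum of the same integral over $[0,T]$ is $\gamma\sqrt T$. The balanced path $x(t)=t/2$ gives the value $\sqrt{8/\pi}$ in (1).

In the following theorems, $0<\delta<1$ is fixed and all $o(1)$ terms are uniform in $i$.

**Theorem 1.**

*(i) For every $p$ and every counting rule, $\beta_i=o(1)$ for all $i\le(1-\delta)\kappa L^2/p$.*

*(ii) If $p\ll\varepsilon^2L^2$, some counting rule has $\beta_i=1-o(1)$ for all $i\ge(1+\delta)\kappa L^2/p$.*

*(iii) We have $\pi/10<\kappa<\pi/8$.*

**Theorem 2.**

*(i) For every $p$ and every neutral counting rule, $\beta_i=o(1)$ for all $i\le(1-\delta)\frac\pi8L^2/p$.*

*(ii) If $p\ll\varepsilon^2$, the majority rule has $\beta_i=1-o(1)$ for all $i\ge(1+\delta)\frac\pi8L^2/p$.*

*(iii) If $p\ge c_0\varepsilon^2$ for a constant $c_0>0$, the majority rule has $\liminf\mathrm{err}>0$.*

For $p\ll\varepsilon^2$, averaging over the agents gives

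$$\mathrm{err}=\tfrac12\min\Big\{1,\frac{\pi L^2}{8np}\Big\}+o(1)\qquad\text{and}\qquad \mathrm{err}=\tfrac12\min\Big\{1,\frac{\kappa L^2}{np}\Big\}+o(1)$$

for the majority rule and the best counting rule, respectively. We also obtain the exact range in which learning occurs.

**Corollary 1.** *The majority rule learns if and only if $L^2/n\ll p\ll\varepsilon^2$. Such a $p$ exists if and only if $\varepsilon\gg(\ln n)/\sqrt n$. Some counting rule learns if and only if $np\gg L^2$ and $n\varepsilon^2\gg1$.*

*Proof.* The first two claims follow from Theorem 2. In the third, $np\gg L^2$ is necessary by Theorem 1(i), and $n\varepsilon^2\gg1$ is necessary even for an agent who sees all signals. If both hold, choose $p'\le p$ with $L^2/n\ll p'\ll\varepsilon^2L^2$. The agents simulate $G_{n,p'}$ by discarding observations at random, and Theorem 1(ii) applies. □

The square of the logarithm is caused by the aggregation of observations.

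**Theorem 3.** *Suppose that agents also see the position of the acquaintance behind each observed choice. Under every rule, $\beta_i=o(1)$ for $i\le(2-\delta)L/p$. If $p\ll\varepsilon^2$, some rule has $\beta_i=1-o(1)$ for $i\ge CL/p$, where $C$ is an absolute constant.*

Here is the idea behind (1). Measure time by $t=ip$, and let $x$ and $y=t-x$ be the expected numbers of acquaintances who chose $+1$ and $-1$. If agents currently choose $+1$ with probability $f$, then $x'=f$. The two values of $\theta$ lead to values of $x$ that differ by some $d$, initially of order $\varepsilon$. This shifts the best statistic of the counts by $\sigma d$ standard deviations, which changes $f$ by at most about $I(f)\sigma d$. Hence $\ln d$ grows at rate at most $I(x')\sigma$, and it has to grow by about $L$.

Majority maximizes $I$, but it keeps the population balanced, which minimizes $\sigma$. A suitably timed imbalance gains more in $\sigma$ than it loses in $I$. The gain we exhibit is small, and we do not have a closed form for $\kappa$.

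Bayesian agents who see the counts, know their position, and follow their signal when indifferent form a neutral rule, by induction on the position. So Theorem 2(i) applies to them, and they do not attain the constant $\kappa$ either.

### 1.3 Related Results

The work closest to ours, besides [3], is that of Wan, Xia, Li, and Moscibroda [4]. For fixed signal quality, they show that majority makes $O(\log n)$ expected mistakes for a suitable $p=\Theta(1/\log n)$, and that every network and rule makes $\Omega(\log n)$. The latter bound is proved on the complete graph and does not reflect sparsity. Acemoglu, Dahleh, Lobel, and Ozdaglar [5] and Lu, Chong, Lu, and Gao [6] study Bayesian learning in networks, also with fixed signals. For weak signals in the present model, we know of no earlier lower bound beyond counting the signals that can reach an agent. That argument requires only $n=\Omega(\varepsilon^{-2})$ and $np=\Omega(L)$.

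Banerjee and Fudenberg [7] analyze learning from anonymous samples of fixed size. Larson [8] shows, in a Gaussian model with continuous actions, that old actions in a summary statistic slow down learning. The same mechanism is at work here.

Amplification by repeated voting is classical; see Valiant [9], and Feinerman, Haeupler, and Korman [10] for a distributed version. The construction in Theorem 3 is of this kind. Bounding the slope of an amplifier in terms of its value is also the approach of Boppana [11] for Boolean formulas. On regular trees with binary messages, Kanoria and Montanari [12] show that majority is essentially optimal for the decay of the error. Our use of independent early agents and of three phases follows Sgroi [13] and [3].

### 1.4 Organization of the Paper

Section 2 proves the lower bound, Theorem 1(i). Section 3 gives the matching rule and the estimates for $\kappa$. Theorems 2 and 3 are proved in Appendices A and B.

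## 2 Proof of Theorem 1(i)

Let $K_i$ count the choices $+1$ among the first $i$ agents. Given $\theta$, this is a Markov chain. At step $i$ it moves from $k$ to $k+1$ with probability

$$F_i^\theta(k)=\mathbb E_\theta\,\varphi_i(A,B,s),\qquad A\sim\mathrm{Bin}(k,p),\quad B\sim\mathrm{Bin}(i-k,p),$$

where $A,B,s$ are independent. Let $F_i=(F_i^++F_i^-)/2$ be the corresponding probability when signals are fair coins, and put $\nabla F_i(k)=F_i(k+1)-F_i(k)$. The probability of either signal differs from $1/2$ by a factor $1\pm\varepsilon$. Hence, for $\varepsilon\le1/2$,

$$|F_i^\theta-F_i|\le\varepsilon\min\{F_i,1-F_i\}\le2\varepsilon\min\{F_i^\theta,1-F_i^\theta\}.\tag{2}$$

### 2.1 Outline of the Proof

Let $T\to\infty$. All estimates in this section are uniform over counting rules. We first bound the response of one agent to a change in one earlier decision.

**Lemma 1.** *Let $k,l\ge0$ with $k+l=i-1$, and let $f=F_i(k)$.*

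*(a) We have $|\nabla F_i(k)|\le p$ and $\nabla F_i(k)\le F_i(k+1)/(k+1)+kp^2$.*

*Suppose also that $p\le T^{-10}$ and that $x=pk$ and $y=pl$ lie in $[1/T,2T]$. Put $\sigma=\sigma(x,y)$ and $z=\min\{x,y\}$. Then*

*(b) $|\nabla F_i(k)|/p\le\sigma I(f)+O(\sigma^2)$;*

*(c) $|\nabla F_i(k)|/p=O\Big(\big[\min\{f,1-f\}\,(z^{-2/3}+z^{-1})\big]^{3/4}+1/T\Big)$.*

Next we follow such a change to a later agent $v_{N+1}$, where $Np\le T$. With fair signals, let $U_i(k)$ be the probability that she chooses $+1$ when the chain is started from $K_i=k$. Put $D_i(k)=U_i(k+1)-U_i(k)$ for $0\le k<i\le N$. Conditioning on one step gives

$$D_i(k)=(1-F_i(k))\,D_{i+1}(k)+F_i(k+1)\,D_{i+1}(k+1),\qquad D_N=\nabla F_N.\tag{3}$$

The coefficients are nonnegative and sum to $1+\nabla F_i(k)\le1+p$. Therefore

$$|D_i(k)|\le pe^T.\tag{4}$$

The next two lemmas reduce the exponent from $T$ to $\gamma\sqrt T$. In both, $p\le T^{-10}$, $l=i-1-k$, and $m=\lceil1/(pT)\rceil$.

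**Lemma 2.** *If $k,l\ge m$, then $|D_i(k)|\le p\,e^{(\gamma+o(1))\sqrt T}$.*

A rule may keep one alternative extremely rare. A single decision can then have a much larger effect, because it can start a branching process of imitators.

**Lemma 3.** *There is $\Lambda=e^{(\gamma+o(1))\sqrt T}$ such that, for all $k,l\ge0$,*

$$|D_i(k)|\le\Lambda\Big(p+\frac1{k+1}+\frac1{l+1}\Big).$$

By (2), signals have little influence on the number of rare choices. This compensates for the two extra terms.

*Proof (of Theorem 1(i)).* Let $T=(1-\delta)\kappa L^2$ and $(N+1)p\le T$. If $p>T^{-10}$, coupling the signals under the two values of $\theta$ gives $|\beta_{N+1}|\le\varepsilon(N+1)\le\varepsilon T^{11}=o(1)$. So assume $p\le T^{-10}$.

Telescoping $\mathbb E_\theta U_i(K_i)$ yields

$$\big|\mathbb P_\theta[\mathrm{ch}(v_{N+1})=1]-U_0(0)\big|\le\varepsilon+\sum_{i<N}\mathbb E_\theta\Big[|F_i^\theta(K_i)-F_i(K_i)|\,|D_{i+1}(K_i)|\Big].\tag{5}$$

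Let $q(k)=\min\{1/(k+1),\,pe^T\}$. By Lemma 3 and (4),

$$|D_{i+1}(K_i)|\le\Lambda\big(p+q(K_i)+q(i-K_i)\big).$$

The chain steps up from each level at most once, so

$$\sum_{i<N}\mathbb E_\theta\big[F_i^\theta(K_i)\,q(K_i)\big]\le\sum_{k<N}q(k)\le2+\ln(Te^T)=O(T).$$

The same bound holds for $(1-F_i^\theta(K_i))\,q(i-K_i)$. By (2), the right side of (5) is thus $O(\varepsilon T\Lambda)$.

Now $\beta_{N+1}$ is the difference of the two probabilities $\mathbb P_\theta[\mathrm{ch}(v_{N+1})=1]$, and $U_0(0)$ does not depend on $\theta$. Hence

$$|\beta_{N+1}|\le\varepsilon\, e^{(\gamma+o(1))\sqrt T}=e^{-(1-\sqrt{1-\delta}-o(1))L}=o(1).\qquad\square$$

### 2.2 Proofs of Auxiliary Lemmas

We use two standard approximations. First, $\mathrm{Bin}(k,p)$ is within total variation distance $kp^2$ of the Poisson law with mean $kp$. Second, a sum of independent centered variables $X_j$ with total variance $1$ can be coupled with $\xi$ so that their expected distance is at most $\sum_j\mathbb E|X_j|^3$; see [14].

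*Proof (of Lemma 1).* Let $\psi(A,B)$ be the average of $\varphi_i(A,B,s)$ over both signals. Let $A'\sim\mathrm{Bin}(k,p)$ and $B'\sim\mathrm{Bin}(l,p)$ be independent. A changed decision matters only if it is observed, so

$$\nabla F_i(k)=p\,\mathbb E\big[\psi(A'+1,B')-\psi(A',B'+1)\big].$$

This is at most $p$ in absolute value. It is also at most $p\,\mathbb P[A'=0]\,\mathbb E\psi(1,B')+kp^2$. The samples with exactly one choice $+1$ give $F_i(k+1)\ge(k+1)p\,\mathbb P[A'=0]\,\mathbb E\psi(1,B')$, and (a) follows.

Now let $A,B$ be independent Poisson variables with means $x,y$. Put $W=A/x-B/y$ and $\psi=\psi(A,B)$. Poisson approximation and the identity $\mathbb E\,g(A+1)=\mathbb E[Ag(A)]/x$ give

$$\nabla F_i(k)/p=\mathbb E[\psi W]+O(pT),\qquad \mathbb E\psi=f+O(pT).\tag{6}$$

The variable $W$ has mean $0$ and variance $\sigma^2$. Split $A$ and $B$ into many independent Poisson summands. The third absolute moments of the centered summands of $W$ add up, in the limit, to $x^{-2}+y^{-2}\le\sigma^4$. So there is a coupling with

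$$\mathbb E|W-\sigma\xi|=O(\sigma^2).\tag{7}$$

Among $[0,1]$-valued variables with a given mean, the indicator of an upper tail of $\xi$ has the largest covariance with $\xi$. Thus $|\mathbb E[\psi\xi]|\le I(\mathbb E\psi)$. Since $I$ is Hölder continuous with exponent $1/2$, while $pT\le T^{-9}$ and $1/T\le\sigma^2\le2T$, part (b) follows from (6) and (7).

For (c), note that $\mathbb EW^4=3\sigma^4+x^{-3}+y^{-3}\le12(z^{-2/3}+z^{-1})^3$. Apply Hölder's inequality to both sides of $\mathbb E[\psi W]=-\mathbb E[(1-\psi)W]$ to get

$$|\mathbb E[\psi W]|\le(\mathbb EW^4)^{1/4}\min\{\mathbb E\psi,1-\mathbb E\psi\}^{3/4}.$$

Together with (6), this proves (c). □

*Proof (of Lemma 2).* Consider the auxiliary chain with $k_i=k$ that steps up at time $j$ with probability $F_j(k_j+1)/(1+\nabla F_j(k_j))$, and otherwise stays. Iterating (3), we obtain

$$|D_i(k)|=\Big|\mathbb E\Big[D_N(k_N)\prod_{j=i}^{N-1}\big(1+\nabla F_j(k_j)\big)\Big]\Big|\le p\,\mathbb Ee^{H},\qquad H=\sum_{j=i}^{N-1}\nabla F_j(k_j).$$

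The step probability is $f_j+O(p)$, where $f_j=F_j(k_j)$. By the maximal form of Azuma's inequality, the martingale part of $(k_j)$ stays within $p^{-2/3}$ of zero, except with probability at most $2\exp(-p^{-1/3}/(2T))\le e^{-T}$. Since always $H\le T$, the exceptional event contributes at most $1$ to $\mathbb Ee^H$. Fix a trajectory outside it.

Put $t_j=(j-1)p$. Let $x(t)$ be the path that runs straight from the origin to $x(t_i)=pk$ and has slope $f_j$ on $[t_j,t_{j+1}]$. Let $y(t)=t-x(t)$. On $[t_j,t_{j+1}]$, the values $x(t)$ and $y(t)$ differ from $pk_j$ and $p(j-1-k_j)$ by $O(p^{1/3})$. All four numbers are at least $1/T$, so the relative errors are $o(1)$.

We write $H$ as the integral over $[t_i,t_N]$ of the step function $\nabla F_j(k_j)/p$, and split the range at $X=T^{2/3}$. By Lemma 1(b) and the definition of $\gamma$, the times with $x,y\ge X$ contribute at most

$$(1+o(1))\gamma\sqrt T+O(T/X).$$

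By Lemma 1(c) and Hölder's inequality, the times with $x\le\min\{y,X\}$ contribute at most a constant multiple of

$$1+T^{1/4}\Big(\int_{1/T\le x\le X}x'\,(x^{-2/3}+x^{-1})\,dt\Big)^{3/4}\le1+T^{1/4}\big(3X^{1/3}+\ln(XT)\big)^{3/4}=O(T^{5/12}).$$

The times with $y\le\min\{x,X\}$ are symmetric. Hence $H\le(\gamma+o(1))\sqrt T$. □

*Proof (of Lemma 3).* Write the bound of Lemma 2 as $p\Lambda_0$ with $\Lambda_0\ge1$. This settles the case $k,l\ge m$.

Let $l\ge m$ and $1\le k\le m$. We claim that

$$k\,|D_i(k)|\le mp\Lambda_0\,(1+mp^2)^{N-i}.$$

This holds for $k=m$ and for $i=N$. Otherwise, (3) bounds $k|D_i(k)|$ by a nonnegative combination of $k|D_{i+1}(k)|$ and $(k+1)|D_{i+1}(k+1)|$. By Lemma 1(a), its total weight is

$$1+\nabla F_i(k)-\frac{F_i(k+1)}{k+1}\le1+mp^2 .$$

The claim follows by backward induction. As $mp\le2/T\le1$, we get $|D_i(k)|\le e^2\Lambda_0/k$.

For $l\ge m$ and $k=0$, equation (3) now gives

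$$|D_i(0)|\le(1-F_i(0))\,|D_{i+1}(0)|+(F_i(0)+p)\,e^2\Lambda_0 .$$

Backward induction yields $|D_i(0)|\le e^2\Lambda_0(1+p(N-i))$. Exchanging the names of the alternatives exchanges $k$ and $l$. So the lemma holds with $\Lambda=O(T\Lambda_0)$ whenever $\max\{k,l\}\ge m$.

Finally, if $k,l<m$, apply (3) for $2m$ steps or until time $N$. The total weight is at most $(1+p)^{2m}=O(1)$. Neither $k$ nor $l$ decreases, and the bound is already known at all states reached. □

## 3 Proof of Theorem 1(ii) and (iii)

### 3.1 An Asymptotically Optimal Rule

The following lemma turns a drift estimate into a bound that holds at all times.

**Lemma 4.** *Let $(Z_i)_{i\ge i_0}$ be a process with $|Z_{i+1}-Z_i|\le1$. Let $0<\eta\le1$, and let $(b_i)$ be a deterministic, positive, nondecreasing sequence with $Z_{i_0}\ge2b_{i_0}$. Suppose that whenever $Z_i\ge b_i$, the expectation of $Z_{i+1}-Z_i$ given the past is at least $(1+\eta)(b_{i+1}-b_i)$. Then*

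$$\mathbb P[Z_i\ge b_i\text{ for all }i\ge i_0]\ge1-\eta^{-2}\sum_{i>i_0}b_i^{-2}.$$

*Proof.* Let $M_i$ be the martingale part of $Z_i-Z_{i_0}$. At the first $i$ with $Z_i<b_i$, we have $Z_i\ge(1+\eta)b_i+M_i$, so $M_i<-\eta b_i$. The Hájek–Rényi–Chow inequality [15] states that

$$\mathbb P[\exists i:|M_i|\ge\eta b_i]\le\sum_{i>i_0}\frac{\mathbb E(M_i-M_{i-1})^2}{(\eta b_i)^2},$$

and each numerator is at most $1$. □

*Proof (of Theorem 1(ii)).* Section 3.2 shows that $\gamma$ is finite. Choose $0<\eta<1/4$ with

$$(1-3\eta)(\gamma-\eta)\sqrt{1+\delta/2}>\gamma.\tag{8}$$

Take a path $x$ whose value in (1) exceeds $\gamma-\eta$. We may assume that $x'$ is continuous with values in $[c,1-c]$ for some $c>0$. Indeed, mix $x$ with a small multiple of the balanced path, approximate the derivative almost everywhere by continuous functions, and apply Fatou's lemma in both steps. Fix $\tau>0$ such that the integral over $[\tau,1]$ still exceeds $\gamma-\eta$. Extend $x'$ by a constant beyond $1$.

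Let

$$T=(1+\delta/2)\kappa L^2,\quad N=\lceil T/p\rceil,\quad i_0=\lceil\tau N\rceil,\quad i_1=\lceil(1+3\delta/4)\kappa L^2/p\rceil .$$

By assumption $\varepsilon^2N\to\infty$, and $p\le T^{-10}$ for large $n$. Put $f_i=x'(i/N)$ for $i<i_1$ and $f_i=1/2$ afterwards. The *schedule* is $\bar k_i=\sum_{j<i}f_j$. Write $\bar x_i=p\bar k_i$, $\bar y_i=ip-\bar x_i$, and $\sigma_i=\sigma(\bar x_i,\bar y_i)$. Agent $v_{i+1}$ acts as follows.

- **Phase I** ($i<i_0$). She chooses $+1$ with probability $f_i+cs$.
- **Phase II** ($i_0\le i<i_1$). She chooses $+1$ if $W_i=A/\bar x_i-B/\bar y_i$ is above a threshold, and $-1$ if it is below. The threshold and the randomization at equality are set so that $F_i(\lfloor\bar k_i\rfloor)=f_i$.
- **Phase III** ($i\ge i_1$). She chooses $+1$ if and only if $A-B>\bar x_i-\bar y_i$.

Condition on $\theta$. We apply Lemma 4 to $Z_i=\theta(K_i-\bar k_i)$.

*Phase I.* The decisions are independent, so $Z_{i_0}$ has mean $c\varepsilon i_0$ and variance at most $i_0$. Put $b_{i_0}=c\varepsilon i_0/4$. Then $Z_{i_0}\ge2b_{i_0}$ with probability $1-o(1)$.

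*Phase II.* Here $\bar x_i,\bar y_i=\Theta(T)$, and $F_i^\theta=F_i$ is nondecreasing. Let $R=\rho\sqrt T/p$. We claim that, for a small enough constant $\rho>0$,

$$\nabla F_i(k)\ge(1-\eta)\,p\,I(f_i)\,\sigma_i\qquad\text{if }|k-\bar k_i|\le R+2.\tag{9}$$

Fix such a $k$, and use the Poisson variables and the notation of (6). Their means are within $O(\sqrt T)$ of $\bar x_i$ and $\bar y_i$. Hence $\sigma=(1+o(1))\sigma_i$, and $W-(W_i-\mathbb EW_i)$ has mean zero and standard deviation $O(1/T)=o(\sigma)$.

Being a threshold function of $W_i$, the variable $\psi$ maximizes $\mathbb E[\psi W_i]$ among $[0,1]$-valued variables with the same mean. Comparing it with the indicator of an upper tail of $\xi$ in the coupling (7) gives

$$\mathbb E[\psi W]\ge\sigma\,\big(I(\mathbb E\psi)-o(1)\big).$$

By Lemma 1(b), $\nabla F_i=O(p/\sqrt T)$ throughout the window in (9). Thus $\mathbb E\psi=f_i+O(\rho)+o(1)$, and (9) follows from (6).

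In this phase, set

$$b_{i+1}=b_i+(1-3\eta)\,p\,I(f_i)\,\sigma_i\min\{b_i,R\}.$$

If $Z_i\ge b_i$, the drift $\theta\big(F_i(K_i)-F_i(\lfloor\bar k_i\rfloor)\big)$ is a sum of nonnegative terms $\nabla F_i(k)$. At least $\min\{b_i,R\}-1$ of them satisfy (9). Since $b_{i_0},R\to\infty$, the drift condition of Lemma 4 holds.

We have $b_N\ge R$. Otherwise, a Riemann sum and (8) would give

$$\ln(b_N/b_{i_0})\ge(1-3\eta-o(1))(\gamma-\eta)\sqrt T>L,$$

whereas $R/b_{i_0}=O(1/(\varepsilon\sqrt T))<e^L$. Between $N$ and $i_1$ the increments of $b_i$ are therefore bounded below by a positive constant. Hence $b_{i_1}=\Omega(i_1)$.

*Phase III.* Set $b_{i+1}=b_i+1/4$, so that $b_i=\Omega(i)$. Given the past, $\theta(A-B-\bar x_i+\bar y_i)$ has mean $2pZ_i$ and variance at most $ip$. If $Z_i\ge b_i$, Chebyshev's inequality shows that $v_{i+1}$ is correct with probability $1-O(1/T)$. In particular, the drift is $1/2-o(1)$, which suffices for Lemma 4.

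Finally, $\sum b_i^{-2}\le i_1b_{i_0}^{-2}+O(1/N)=O(1/(\varepsilon^2N))=o(1)$. So with probability $1-o(1)$ we have $Z_i\ge b_i$ for all $i\ge i_0$. Every agent of Phase III is therefore correct with probability $1-o(1)$. □

### 3.2 The Constant κ

*Proof (of Theorem 1(iii)).* For a path $x$, put $u=2x/t-1$ and $w=2x'-1=(tu)'$. Define $J$ by $J(2\Phi(z)-1)=e^{-z^2/2}$. The integral in (1) equals $\sqrt{2/\pi}\,\mathcal A$, where

$$\mathcal A=\int_0^1\frac{J(w)}{\sqrt{1-u^2}}\,\frac{dt}{\sqrt t}.$$

The balanced path has $\mathcal A=2$.

*The balanced path is not optimal.* We use a near-extremal function for Hardy's inequality with weight $t^{-1/2}$. For $0<\tau<1$, let $w_0=u_0=0$ on $(0,\tau)$, and on $[\tau,1]$ let

$$w_0(t)=t^{-1/4},\qquad u_0(t)=\tfrac43\,t^{-1/4}\big(1-(\tau/t)^{3/4}\big).$$

Both functions are bounded and $(tu_0)'=w_0$. So $(u,w)=(\lambda u_0,\lambda w_0)$ defines a path for small $\lambda$. Since $J(w)=1-\pi w^2/4+O(w^4)$,

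$$\mathcal A=2+\lambda^2\int_0^1\Big(\frac{u_0^2}2-\frac{\pi w_0^2}4\Big)\frac{dt}{\sqrt t}+O_\tau(\lambda^4).$$

The last integral is at least $\big(\frac89-\frac\pi4\big)\ln\frac1\tau-\frac{64}{27}$. This is positive for small $\tau$, because $32/9>\pi$. Hence $\gamma>\sqrt{8/\pi}$, that is, $\kappa<\pi/8$.

*No path is much better.* Pólya's inequality [16] states that $(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}$. It gives $J(w)\le(1-w^2)^{\pi/4}\le(1-w^2)^{3/4}$. With $r=(1-u^2)^{1/3}$, Hölder's inequality yields

$$\mathcal A\le2^{1/4}Q^{3/4},\qquad Q=\int_0^1\frac{1-w^2}{r^2}\,\frac{dt}{\sqrt t}.$$

Let $V(t)=\sqrt t\,(3r-\frac34r^4)$. Using $u'=(w-u)/t$, we compute

$$r^2\sqrt t\,V'-(1-w^2)=(w-u^3)^2+\tfrac18(1-u^2)(1-5u^2+8u^4)\ge0 .$$

Thus $Q\le V(1)\le9/4$ and $\mathcal A\le2(9/8)^{3/4}$. It follows that $\kappa\ge(8/9)^{3/2}\,\pi/8>\pi/10$. □

## A Proof of Theorem 2

All rules in this appendix are neutral, so we may condition on $\theta=+1$. Let $S_i=2K_i-i$, and let $\mu_i(S)$ be the expected choice of $v_{i+1}$ given $S_i=S$. Then $\beta_{i+1}=\mathbb E\mu_i(S_i)$. Neutrality gives $F_i(k)+F_i(i-k)=1$. With $S=2k-i$, it follows from (2) and Lemma 1(a) that

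$$|\mu_i(S)|\le\varepsilon+|F_i(k)-F_i(i-k)|\le\varepsilon+p|S|.\tag{10}$$

### A.1 Neutral Rules

*Proof (of Theorem 2(i)).* Let $T=(1-\delta)\frac\pi8L^2$ and $(N+1)p\le T$. By Pinsker's inequality, a decision based on $m$ signals has advantage $O(\varepsilon\sqrt m)$. This settles the case $p>\varepsilon^2L^4$. So assume $p\le\varepsilon^2L^4$.

Write $t=ip$. For $i\le N$ we claim that $|\mu_i(S)|\le\varepsilon+pg_i|S|$, where

$$g_i=1\quad\text{if }t<T^{1/3},\qquad g_i=(1+o(1))\sqrt{2/(\pi t)}\quad\text{otherwise}.$$

The first case is (10). In the second case the claim is trivial if $p|S|>t^{3/4}$, since the right side exceeds $1$. If $p|S|\le t^{3/4}$, then $F_i(k)-F_i(i-k)$ is, up to sign, a sum of $|S|$ values of $\nabla F_i$, each with $x,y=(1+o(1))t/2$. Lemma 1(b) and $I\le1/\sqrt{2\pi}$ give the claim.

Using $2\varepsilon|S|\le pS^2/T+\varepsilon^2T/p$, we obtain

$$\mathbb ES_{i+1}^2\le(1+2pg_i+p/T)\,\mathbb ES_i^2+1+\varepsilon^2T/p .$$

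Moreover, $\sum_{i<N}pg_i\le(1+o(1))\sqrt{8T/\pi}$. Iterating, we conclude that

$$|\beta_{N+1}|\le\varepsilon+p\sqrt{\mathbb ES_N^2}\le(\varepsilon+\sqrt p)\,e^{(1+o(1))\sqrt{8T/\pi}}=o(1).\qquad\square$$

### A.2 The Majority Rule

Given $S_i=S$, let $\Delta=A-B$ be the difference seen by $v_{i+1}$. Under the majority rule,

$$\mu_i(S)=h_i(S)+\varepsilon\,\mathbb P[|\Delta|\le1],\qquad h_i(S)=\mathbb P[\Delta\ge2]-\mathbb P[\Delta\le-2].$$

The function $h_i$ is odd.

**Lemma 5.** *For every $0<\eta<1$ there are $\rho,p_0>0$ and $t_0\ge100$ such that, for $p\le p_0$ and $t=ip\ge t_0$, we have $\mathbb P[|\Delta|\le1]=O(t^{-1/2})$ and*

$$h_i(S)\ge(1-\eta)\sqrt{2/\pi}\,\min\{pS/\sqrt t,\ \rho\}\qquad\text{for }S\ge0 .$$

*Proof.* Let $k=(i+S)/2$ and $l=i-k$. As in the proof of [3, Lemma 8], comparing binomial terms gives $l^j\,\mathbb P[\Delta=j]\ge k^j\,\mathbb P[\Delta=-j]$ for $j\ge1$. Since $\frac12\ln(k/l)\ge S/i$,

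$$\mathbb P[\Delta=j]-\mathbb P[\Delta=-j]\ge\tanh(jS/i)\,\mathbb P[|\Delta|=j].$$

Put $\zeta=pS/\sqrt t$ and $Y=|\Delta|/\sqrt t$. Summing over $j\ge2$ and using the concavity of $\tanh$, we get

$$h_i(S)\ge\frac{\min\{\zeta,\rho\}}{\rho}\Big(\mathbb E\tanh(\rho Y)-\mathbb P[|\Delta|\le1]\Big).$$

By the Berry–Esseen theorem, the distribution function of $\Delta$ is within $O(t^{-1/2})$ of a normal one with variance $t(1-p)$, uniformly in $S$. This bounds $\mathbb P[|\Delta|\le1]$. Centering a normal variable makes its absolute value stochastically smaller, so also

$$\mathbb E\tanh(\rho Y)\ge\mathbb E\tanh\big(\rho\sqrt{1-p}\,|\xi|\big)-O(t^{-1/2}).$$

As $\rho\to0$, we have $\rho^{-1}\mathbb E\tanh(\rho|\xi|)\to\sqrt{2/\pi}$. Choose $\rho$ first, and then $p_0$ and $t_0$. □

Parts (ii) and (iii) use the same kind of barrier. Suppose $p\to0$, fix $a\in[1/10,1]$, let $i_0=\lceil t_0/p\rceil$, and define

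$$b_{i+1}=b_i+a\min\{b_i\sqrt{p/i},\ \rho\}.\tag{11}$$

Let $i_1\ge i_0$ be the first index with $b_i\ge\rho\sqrt{i/p}$. For $i_0\le i\le i_1$,

$$b_i\ge b_{i_0}\exp\Big((2a-o(1))\big(\sqrt{ip}-\sqrt{i_0p}\big)\Big).\tag{12}$$

From $i_1$ on, $b_i$ grows by exactly $a\rho$ per step, because $\rho\sqrt{i/p}$ grows by at most $\rho/(2\sqrt{t_0})\le a\rho$. Summing over both ranges gives

$$\sum_{i>i_0}b_i^{-2}=O\big(1/(p\,b_{i_0}^2)+p\big).\tag{13}$$

*Proof (of Theorem 2(ii)).* Apply Lemma 5 with a small $\eta$. Given the graph, every decision is an odd nondecreasing function of the signals, so its mean is nonnegative. Each of the first $i_0$ agents has no acquaintance with probability $\Omega(1)$, and then her decision has mean $\varepsilon$. Thus $\mathbb ES_{i_0}=\Omega(\varepsilon/p)$.

As in Lemma 1(a), $\mu_i$ is $p$-Lipschitz. Hence $\operatorname{Var}S_{i+1}\le(1+p)^2\operatorname{Var}S_i+1$, and so $\operatorname{Var}S_{i_0}=O(1/p)$. Since $p\ll\varepsilon^2$, there is $b_{i_0}=\Theta(\varepsilon/p)$ such that $S_{i_0}\ge2b_{i_0}$ with probability $1-o(1)$.

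Use (11) with $a=\sqrt{2/\pi}\,(1-\eta)/(1+\eta)$. By Lemmas 4 and 5 and (13), with probability $1-o(1)$ we have $S_i\ge b_i$ for all $i\ge i_0$.

By (12), $pi_1\le(1+o(1))L^2/(4a^2)$. This is at most $(1+\delta/2)\frac\pi8L^2$ if $\eta$ is small. For $i+1\ge(1+\delta)\frac\pi8L^2/p$ we therefore have $b_i\ge a\rho(i-i_1)=\Omega(i)$. Given $S_i\ge b_i$, Chebyshev's inequality yields $\mathbb P[\Delta\ge2]=1-O(L^{-2})$. □

*Proof (of Theorem 2(iii)).* By passing to subsequences, we may assume that $p$ is bounded away from $0$ or tends to $0$.

In the first case, the expected number of agents with at most one acquaintance is at most $2/p$. If all of them have wrong signals, everybody is wrong. By Jensen's inequality, this has probability at least $((1-\varepsilon)/2)^{2/p}=\Omega(1)$.

Now let $p\to0$, and apply Lemma 5 with $\eta=1/4$. If $n<i_0$, each agent has no acquaintance with probability $\Omega(1)$, and we are done. So assume $n\ge i_0$.

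We first show that $\mathbb P[S_{i_0}\le-2M/\sqrt p]=\Omega(1)$ for every constant $M$. By (10),

$$\mathbb ES_{i+1}^2\le(1+3p)\,\mathbb ES_i^2+1+\varepsilon^2/p,$$

so $\mathbb ES_{i_0}^2=O(1/p)$. Let $\mathcal I$ be the set of isolated vertices in the graph on the first $i_0$ agents. Write $S_{i_0}=S'+S''$, where $S'$ is the sum of the signals in $\mathcal I$. We have $\mathbb E(S')^2\le i_0+\varepsilon^2i_0^2=O(1/p)$, and hence $\mathbb E(S'')^2=O(1/p)$. Also $\mathbb E|\mathcal I|=\Omega(i_0)$.

Consequently there are constants $c,M'>0$ such that $|\mathcal I|\ge ci_0$ and $S''\le M'/\sqrt p$ hold together with probability $\Omega(1)$. This event is determined by the graph and the signals outside $\mathcal I$. Given these, $S'$ is a sum of $\Theta(1/p)$ independent signals with total mean $O(1/\sqrt p)$. By the central limit theorem, $S'\le-(2M+M')/\sqrt p$ with probability $\Omega(1)$, as required.

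Condition on $S_{i_0}\le-2M/\sqrt p$, and put $Z_i=-S_i$. Use (11) with $b_{i_0}=M/\sqrt p$ and $a=\frac3{10}\sqrt{2/\pi}$. If $Z_i\ge b_i$, the drift of $Z_i$ at time $t=ip$ is at least

$$\tfrac34\sqrt{2/\pi}\,\min\{pb_i/\sqrt t,\ \rho\}-O(\varepsilon/\sqrt t).$$

Since $pb_i\ge M\sqrt{c_0}\,\varepsilon$ and $\varepsilon\to0$, the error term is at most half of the main term for large $M$ and $n$. Thus Lemma 4 applies. By (13), its failure probability is $O(M^{-2}+p)\le1/2$ for large $M$. Hence $S_n<0$ with probability $\Omega(1)$, and then more than half of the agents are wrong. □

## B Proof of Theorem 3

Given the graph, the decision of $v_i$ depends only on the signals and coins of agents joined to her by an increasing path, including herself. The expected number of increasing paths ending in $v_i$ is $(1+p)^{i-1}\le e^{ip}$. The inequalities of Pinsker and Jensen give $|\beta_i|=O(\varepsilon e^{ip/2})$, which proves the first claim.

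For the second claim, take $\rho$ and $t_0$ from Lemma 5 with $\eta=1/4$. Divide the first agents into $\lceil3L\rceil$ blocks of size $m=\lceil t_0/p\rceil$. The agents of the first block follow their signals. Those of each further block apply the majority rule to their acquaintances in the preceding block only.

By symmetry, assume $\theta=+1$. Let $Y_j$ be the average choice in block $j$, and put $y_j=\min\{2^{j-2}\varepsilon,\ \rho/8\}$. Then $\mathbb EY_1\ge2y_1$. If $Y_j\ge y_j$, Lemma 5 with $i=m$ shows that the conditional mean of $Y_{j+1}$ is at least

$$\tfrac12\min\{\sqrt{t_0}\,y_j,\ \rho\}\ge4y_j\ge2y_{j+1}.$$

Each $Y_j$ has conditional variance at most $1/m$. By Chebyshev's inequality, $Y_j\ge y_j$ holds for all blocks, except with probability at most

$$\sum_j\frac1{my_j^2}=O(p/\varepsilon^2+pL)=o(1).$$

For $j\ge2L$ we have $y_j=\rho/8$. Every agent after the last block applies the majority rule to her acquaintances in the blocks with $j\ge2L$. On the event above, the difference she sees has mean $\Omega(L)$ and variance $O(L)$. She is therefore correct with probability $1-o(1)$. The blocks contain $O(L/p)$ agents in total, which completes the proof. □
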